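\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Polynomial realizations of discrete-time response maps:\\
nonexistence and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

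\begin{abstract}
We study the existence of polynomial state-space realizations for
discrete-time polynomial response maps over an infinite field. By a theorem
of Sontag, such a map satisfies an algebraic input/output equation exactly
when its canonical realization is finite dimensional. The canonical state
space need not be a variety, and it was left open how to tell whether some
finite system of polynomial difference equations realizes the map. We show
that such a system need not exist, and that its existence is undecidable.
For the maps $y(t)=\prod_{j\ge1}(1+u(t-j))^{a_j}$, polynomial realizability
is equivalent to the existence of a linear realization of the exponent
sequence with nonnegative integer entries. This yields a map of dimension
three with no polynomial realization of any dimension. We then construct a
computable family of single-input, single-output polynomial response maps,
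of dimension at most six, in which polynomial realizability is equivalent
to the halting of a Turing machine. Over the real or complex numbers, the
size of a smallest polynomial realization therefore has no computable
bound. Finally, in characteristic zero, no algorithm decides whether a
polynomial system with rational coefficients has a polynomial canonical
realization, even for reachable systems with five state variables, six
inputs, and one output.
\end{abstract}

\section*{Notations}

\begin{tabular}{@{}ll@{}}
$k$, $\N$ & an infinite field, the nonnegative integers\\
$U$, $U^*$ & input values, finite input sequences\\
$\Psi$ & algebra of polynomial response maps\\
$f^\omega$ & observable of $f$ induced by the sequence $\omega$\\
$\A_f$, $\Sigma_f$ & observation algebra and canonical realization of $f$\\
$x^a$ & the monomial $x_1^{a_1}\cdots x_n^{a_n}$, for a row vector $a$\\
$k[H]$ & algebra generated by the $x^a$, $a$ in $H$\\
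$M(i)$ & $i$-th row of the matrix $M$\\
$\one$ & the point $(1,\dots,1)$
\end{tabular}

\section{Introduction}

A polynomial response map is a shift-invariant behavior whose present
output is a polynomial in the past inputs. The realization theory of these
maps was built by Sontag in his 1976 thesis, recently reissued in revised
form \citep{sontag2026}. Every such map $f$ has a unique canonical
realization $\Sigma_f$, and $\Sigma_f$ is finite dimensional precisely when
$f$ satisfies an algebraic difference equation. One then calls $f$
\emph{finitely realizable}.

The state space of $\Sigma_f$ may, however, need infinitely many
coordinates even when its dimension is finite. The systems that motivated
the theory are the \emph{polynomial} ones,
\begin{equation}\label{eq:system}
x(t+1)=P(x(t),u(t)),\qquad y(t)=h(x(t)),\qquad x(t)\in k^n,
\end{equation}
with $P$ and $h$ polynomial. Thus there are three finiteness conditions:
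\begin{equation}\label{eq:chain}
\Sigma_f\text{ is polynomial}\ \Longrightarrow\
f\text{ has a polynomial realization}\ \Longrightarrow\
f\text{ is finitely realizable}.
\end{equation}
They coincide for bounded maps, and the first implication is strict in
general \citep[Sections 5.4 and 5.7]{sontag2026}. In Section 8.4 of that
work, Sontag raises the problem of deciding whether a finitely realizable
map has a polynomial realization. He gives a test for each prescribed
dimension and degree. To our knowledge, it was not known whether any
finitely realizable map fails all these tests.

We show that the second implication in \eqref{eq:chain} is strict, and that
each of the first two conditions is undecidable, even among maps known to
satisfy the next one.

\paragraph{A map with no polynomial realization.}
Consider the equation
\begin{equation}\label{eq:example}
y(t)\,y(t-1)=y(t-2)^2\,y(t-3)^8\,[1+u(t-1)]\,[1+u(t-2)]^2,
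\end{equation}
started from the equilibrium $u=0$, $y=1$. When it is solved recursively,
every division is exact, and the result is a polynomial response map $f$
with $\dim\Sigma_f=3$. \emph{No system \eqref{eq:system} realizes $f$,
whatever the value of $n$} (Corollary~\ref{cor:example}). This holds over
every infinite field. It is a case of Theorem~\ref{thm:mult}, which
characterizes all three conditions for the maps
$y(t)=\prod_j(1+u(t-j))^{a_j}$. For these maps the middle condition is the
positive realization problem of linear system theory, posed over $\N$.

\paragraph{Undecidability.}
The main result is Theorem~\ref{thm:main}. For every infinite field there
are six fixed polynomials $R_i$ such that the equations
\[
x_i(t+1)=(1+u(t))^{w_i}R_i(x(t),u(t)),\qquad y(t)=x_1(t)\,x_6(t)^{14},
\]
have the following property. From any Turing machine one can compute
integers $w_1,\dots,w_6$, possibly negative, for which the response from
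the state $\one$ is polynomial and finitely realizable, and \emph{this
response has a polynomial realization if and only if the machine halts}.
So Sontag's problem has no algorithmic solution. Over $\R$ or
$\mathbb{C}$, there is no computable point at which his sequence of tests
may be stopped.

In Theorem~\ref{thm:canonical} we treat the first condition in
\eqref{eq:chain}, for $k$ of characteristic zero. \emph{No algorithm
decides whether a given polynomial system, with rational coefficients and
several inputs, has a finitely generated observation algebra.}

\paragraph{Divisors of observables.}
The difficulty in excluding polynomial realizations is that they may have
any number of unobservable state variables. Our tool is insensitive to such
variables. Suppose that a family of observables generates a multiplicative
group of finite rank. On any normal variety, the zeros of these observables
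then lie on finitely many hypersurfaces. Nonnegativity of the orders of
vanishing defines a polyhedral cone, and this cone is invariant under the
dynamics. A response has no polynomial realization if it forces the cone to
have infinitely many faces.

Sections~\ref{sec:setup} and~\ref{sec:prelim} contain definitions and
preliminaries. The results are proved in
Sections~\ref{sec:obstruction}--\ref{sec:canonical}.
Section~\ref{sec:other} discusses nonaffine state spaces and open
questions, and Section~\ref{sec:addendum} records related work and the
origins of several ideas used here.

\section{The Systems Setup}\label{sec:setup}

We follow the terminology of \citet{sontag2026}. The field $k$ is infinite,
outputs are scalar, and $U=k^m$. We take $m=1$ except in
Section~\ref{sec:canonical}. A sequence in $U^*$ is written in the order in
which it is applied. Its $j$-th most recent term is denoted by $\xi_j$,
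with $\xi_j=0$ if the sequence has fewer than $j$ terms.

\begin{definition}
A \emph{polynomial response map} is a function $f:U^*\to k$ such that
\begin{enumerate}
\item[(a)] $f(0\omega)=f(\omega)$ for all $\omega$;
\item[(b)] the restriction of $f$ to each $U^t$ is a polynomial; and
\item[(c)] for each $j$, the degree of this polynomial in $\xi_j$ is
bounded independently of $t$.
\end{enumerate}
\end{definition}

These functions form an algebra $\Psi$. It is an integral domain, because a
nonzero element is nonzero on $U^t$ for all large $t$. The
\emph{observables} of $f$ are the functions
\[
f^\omega(\alpha):=f(\alpha\omega),\qquad\omega\text{ in }U^*.
\]
They generate the \emph{observation algebra} $\A_f\subseteq\Psi$, whose
$k$-points are the states of $\Sigma_f$. The following facts
\citep[Sections 5.2 and 5.3]{sontag2026} may be read as definitions:
$\dim\Sigma_f=\trdeg\A_f$; the map $f$ is finitely realizable iff this
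number is finite; and $\Sigma_f$ is polynomial iff $\A_f$ is finitely
generated. We also call $\dim\Sigma_f$ the dimension of $f$.

A \emph{polynomial system} $(k^n,P,h,x^\#)$ consists of polynomial
equations \eqref{eq:system} and an initial state with $P(x^\#,0)=x^\#$. We
write $P^{(t)}(x,\omega)$ for the state reached from $x$ under $\omega$ in
$U^t$, and $g(\omega):=P^{(t)}(x^\#,\omega)$. The system is a
\emph{polynomial realization} of $f=h\circ g$. Allowing an affine variety
as state space gives no further responses, since the equations extend to
the ambient space.

To specify responses by finite data we use \emph{rational systems}. Here
$P$ and $h$ are rational functions, regular at $(x^\#,0)$ and $x^\#$
respectively, and again $P(x^\#,0)=x^\#$. The output after $t$ steps is
then a rational function $f_t$ on $U^t$, regular at the origin. The
\emph{response} of the system is the sequence $(f_t)$. We call it
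\emph{polynomial} when the $f_t$ are the restrictions of some $f$ in
$\Psi$.

\section{Algebraic Preliminaries}\label{sec:prelim}

We collect here some elementary facts about cones, rational series, and
invariant algebras. Inequalities between vectors are componentwise.

\subsection{Cones and $\N$-Rational Series}

We use Gordan's lemma in two forms \citep[Chapter 2]{bruns2009}. If
$K\subseteq\R^n$ is a rational polyhedral cone and $L$ is a subgroup of
$\Z^n$, then $K\cap L$ is a finitely generated monoid. If $K$ is generated
by a finite set $H\subseteq\N^n$, then $k[K\cap\Z^n]$ is a finite module
over $k[H]$.

\begin{definition}
Let $\Gamma$ be a finite set. A function $r:\Gamma^*\to\N$ is
\emph{$\N$-rational} iff it lies in a finitely generated additive monoid of
functions $\Gamma^*\to\N$ that is stable under the shifts
$s(\cdot)\mapsto s(\cdot\,\gamma)$, $\gamma$ in $\Gamma$.
\end{definition}

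This is one of the standard equivalent definitions \citep{berstel2011}. If
$\Gamma$ has one letter, then $r$ is a sequence. Expressing the shifts of
the generators in terms of the generators, the definition then says that
$r(n)=cM^nw$ for a row $c$, a square matrix $M$, and a column $w$ with
entries in $\N$.

\begin{lemma}\label{lem:zeros}
Let $r$ be $\N$-rational. Consider all functions $\Gamma^*\to\R$ that are
pointwise limits of sequences $\lambda_n\,r(\cdot\,\omega_n)$, with
$\lambda_n>0$ and $\omega_n$ in $\Gamma^*$. Only finitely many subsets of
$\Gamma^*$ occur as zero sets of these functions.
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_s$ generate a stable monoid containing $r$. Each
$\lambda_nr(\cdot\,\omega_n)$ lies in the real cone generated by the $r_i$.
This is a finitely generated cone in a finite-dimensional space of
functions, so it is closed under pointwise limits. Since the $r_i$ are
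nonnegative, the zero set of $\sum c_ir_i$, $c_i\ge0$, depends only on
which $c_i$ vanish.
\end{proof}

\subsection{Invariant Algebras}

\begin{lemma}\label{lem:invariant}
Let $(k^n,P,h,x^\#)$ be a rational system. Let
$B\subseteq k[x_1,\dots,x_n]$ be a subalgebra that contains $h$ and
satisfies $b\circ P\in B[u]$ for all $b$ in $B$. Then the response $f$ is
polynomial and $\dim\Sigma_f\le n$. If $B$ is finitely generated, then $f$
has a polynomial realization.
\end{lemma}

\begin{proof}
By induction, $b\circ P^{(t)}$ is in $B[\xi_1,\dots,\xi_t]$ for all $b$ in
$B$. Evaluating these polynomials at $x^\#$ gives a function $\hat b$ on
$U^*$, and $\hat b(0\omega)=\hat b(\omega)$ because $x^\#$ is an
equilibrium. The degree of $\hat b$ in $\xi_j$ is at most that of
$b\circ P^{(j)}$. So $b\mapsto\hat b$ is a homomorphism $B\to\Psi$, and
$f=\hat h$. The observable $f^\omega$ is the image of the element
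$(h\circ P^{(t)})(\cdot,\omega)$ of $B$. Hence
$\trdeg\A_f\le\trdeg B\le n$.

If $z=(z_1,\dots,z_s)$ generates $B$, write $z\circ P=\tilde P(z,u)$ and
$h=\tilde h(z)$, with $\tilde P$ and $\tilde h$ polynomial. Then
$(k^s,\tilde P,\tilde h,z(x^\#))$ realizes $f$.
\end{proof}

The next lemma is the finite-time argument of \citet{sontag1976}.

\begin{lemma}\label{lem:test}
Two rational systems with $n_1$ and $n_2$ state variables have the same
response iff their outputs after $n_1+n_2$ steps agree as rational
functions.
\end{lemma}

\begin{proof}
Run the systems in parallel and subtract the outputs. This gives a rational
system with $n=n_1+n_2$ state variables. Let
$\mathfrak p_t\subseteq k[x]$ be the prime ideal of polynomials that vanish
identically on the state after $t$ steps. Since $x^\#$ is an equilibrium,
$\mathfrak p_{t+1}\subseteq\mathfrak p_t$. Write $b\circ P$ with a
denominator that is nonzero at $(x^\#,0)$. Then $b$ is in
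$\mathfrak p_{t+1}$ iff the numerator is in $\mathfrak p_t[u]$. Thus
$\mathfrak p_t$ determines $\mathfrak p_{t+1}$, and the chain decreases
strictly until it becomes constant. Since $k[x]$ has dimension $n$, we get
$\mathfrak p_n\subseteq\mathfrak p_t$ for all $t$. Apply this to the
numerator of the output map.
\end{proof}

\section{An Obstruction to Polynomial Realizability}\label{sec:obstruction}

In this section we derive a necessary condition for polynomial
realizability, stated in input/output terms. We then show that it is also
sufficient for multiplicative responses.

\subsection{The Degree Series}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $f$ be a polynomial response map and $\Gamma$ a finite subset of $U=k$.
Assume that
\begin{enumerate}
\item[(i)] $f(\omega)\ne0$ for all $\omega$ in $\Gamma^*$, and
\item[(ii)] the $f^\omega$, $\omega$ in $\Gamma^*$, generate a
multiplicative group of finite rank modulo nonzero constants, in the
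quotient field of $\Psi$.
\end{enumerate}
If $f$ has a polynomial realization, then the degree series
\[
d_f(\omega):=\deg_u f(u\omega),\qquad\omega\text{ in }\Gamma^*,
\]
is $\N$-rational. The initial state of the realization need not be an
equilibrium.
\end{lemma}

\begin{proof}
Let $B$ be the algebra of functions on $U^*$ generated by the coordinates
$g_1,\dots,g_n$ of the reachability map of the realization. It is reduced
and finitely generated, it contains $f$, and its elements are polynomial on
each $U^t$. For $\gamma$ in $\Gamma$ put
$(\theta_\gamma b)(\alpha):=b(\alpha\gamma)$. Since
$\theta_\gamma g_i=P_i(g,\gamma)$, this defines an endomorphism of $B$. In
particular $B$ contains every $f^\omega$, $\omega$ in $\Gamma^*$.

Let $S$ be the multiplicative monoid generated by these $f^\omega$ and the
nonzero constants. By (i), $f^\omega(0\cdots0)=f(\omega)\ne0$. So each
element of $S$ is a nonzero polynomial on every $U^t$, and hence is not a
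zero divisor in $B$. Let $G\subseteq S^{-1}B$ be the group of fractions of
$S$. By (ii), $G/k^\times$ has finite rank. Let $G_+$ be the monoid of
elements of $G$ that are integral over $B$.

The normalization $\bar B$ of $B$ is a finite product of normal Noetherian
domains. Each $a$ in $G$ therefore has a divisor $\dv a$, a finite integer
combination of height one primes of $\bar B$, and $a$ is in $G_+$ iff
$\dv a\ge0$. The group $\dv G$ has finite rank. Every element of it has a
nonzero multiple in the span of a fixed finite subset, so only finitely
many primes occur in $\dv G$. Thus $\dv G\subseteq\Z^s$ for some $s$, and by
Gordan's lemma
\begin{equation}\label{eq:gordan}
\dv G_+=(\dv G)\cap\N^s\quad\text{is a finitely generated monoid.}
\end{equation}

For $\omega$ in $\Gamma^*$, let $e_\omega:B\to k[u]$ be the homomorphism
$b\mapsto b(u\omega)$. By (i), it sends the elements of $S$ to polynomials
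that are nonzero at $u=0$. So it extends to a homomorphism
$S^{-1}B\to k(u)$. For $a$ in $G$ define
\[
d_a(\omega):=\deg e_\omega(a),
\]
the degree of the numerator minus that of the denominator. Then
$d_{ab}=d_a+d_b$. If $a$ is in $G_+$, then $e_\omega(a)$ is integral over
$k[u]$, hence a polynomial, and so $d_a\ge0$. If $\dv a=0$, this applies to
both $a$ and $a^{-1}$, and so $d_a=0$. Thus $d_a$ depends only on $\dv a$.
By \eqref{eq:gordan}, $\{d_a: a\in G_+\}$ is a finitely generated monoid of
functions $\Gamma^*\to\N$. It contains $d_f$.

It remains to see that this monoid is stable. Since
$\theta_\gamma f^\omega=f^{\gamma\omega}$, the map $\theta_\gamma$
preserves both $B$ and $S$. It therefore extends to $S^{-1}B$, where it
preserves $G$ and integrality over $B$. Hence it preserves $G_+$. Finally
$e_\omega\circ\theta_\gamma=e_{\omega\gamma}$, so
$d_{\theta_\gamma a}(\omega)=d_a(\omega\gamma)$.
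\end{proof}

\subsection{Multiplicative Responses}

Any sequence $a=(a_1,a_2,\dots)$ in $\N$ defines a polynomial response map
\[
f_a:=\prod_{j\ge1}(1+\xi_j)^{a_j}.
\]

\begin{theorem}\label{thm:mult}
Let $f=f_a$.
\begin{enumerate}
\item[(a)] $\dim\Sigma_f$ is the rank over $\Q$ of the Hankel matrix
$(a_{i+j-1})_{i,j\ge1}$.
\item[(b)] $f$ has a polynomial realization if and only if $a_j=cM^{j-1}w$
for all $j$, for some row $c$, square matrix $M$, and column $w$ with
entries in $\N$.
\item[(c)] $\Sigma_f$ is polynomial if and only if $a$ satisfies a
recurrence $a_{j+n}=\sum_{i=0}^{n-1}c_ia_{j+i}$ with all $c_i$ in $\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a^{(n)}:=(a_{n+1},a_{n+2},\dots)$, and let $H$ be the additive
monoid generated by the $a^{(n)}$, $n\ge0$. For $\omega$ of length $n$ we
have $f^\omega=f(\omega)f_{a^{(n)}}$, and $f(0\cdots0)=1$. Any finitely
many distinct $f_b$ restrict to distinct monomials in the $1+\xi_j$ on
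$U^t$, for $t$ large. So the $f_b$ are linearly independent, and $\A_f$ is
the monoid algebra of $H$.

(a) The transcendence degree of this algebra is the rank of the group
generated by $H$.

(c) The algebra is finitely generated iff $H$ is generated by
$a^{(0)},\dots,a^{(n-1)}$ for some $n$. This holds iff $a^{(n)}$ is an
$\N$-combination of those sequences.

(b) [``if''] The system $x_i(t+1)=(1+u(t))^{w_i}x(t)^{M(i)}$,
$y(t)=x(t)^c$, $x^\#=\one$, realizes $f$.

[``only if''] A polynomial realization makes $\trdeg\A_f$ finite, so $H$
generates a group of finite rank. Lemma~\ref{lem:main} then applies with
$\Gamma=\{0\}$. On the sequence of $n$ zeros, $d_f$ has the value
$a_{n+1}$. Hence $a$ is $\N$-rational.
\end{proof}

The sequences in (b) are described, in terms of the poles of their
generating functions, by the theorems of \citet{berstel1971} and
\citet{soittola1976}. We need only one instance, of a classical type, and
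we verify it directly.

\begin{corollary}\label{cor:example}
Let $b_0=0$, $b_1=1$, $b_{j+2}=b_{j+1}-2b_j$, and $a_j:=b_j^2$, so that
$a=(1,1,1,9,1,25,49,\dots)$. Then $f_a$ satisfies \eqref{eq:example}, has
dimension three, and has no polynomial realization.
\end{corollary}

\begin{proof}
Put $\sqrt2\,e^{i\vartheta}=(1+\sqrt{-7})/2$. Then
$a_j=\frac47\,2^j\sin^2j\vartheta$. This is a combination, with nonzero
coefficients, of the $j$-th powers of the three roots $2$ and
$2e^{\pm2i\vartheta}$ of $T^3+T^2-2T-8$. So the Hankel rank is three. With
$a_j:=0$ for $j\le0$, the number $a_j+a_{j-1}-2a_{j-2}-8a_{j-3}$ equals $1$
for $j=1$, equals $2$ for $j=2$, and vanishes for $j\ge3$. This is
\eqref{eq:example}.

The number $2\cos2\vartheta=-3/2$ is not an algebraic integer, so
$\vartheta/\pi$ is irrational. Given $s\ge1$, let $n\to\infty$ along a
sequence for which $n\vartheta\to-s\vartheta$ modulo $\pi$. Then
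\[
2^{-n}a_{j+n}\longrightarrow\tfrac47\,2^j\sin^2\bigl((j-s)\vartheta\bigr),
\]
and the limit vanishes only at $j=s$. By Lemma~\ref{lem:zeros}, $a$ is not
$\N$-rational.
\end{proof}

\section{Existence of Polynomial Realizations}\label{sec:existence}

We now prove the main result. In this section, ``halts'' means ``halts when
started on a blank tape''.

\begin{theorem}\label{thm:main}
Let $k$ be an infinite field. There exist polynomials $R_1,\dots,R_6$ in
$k[x_1,\dots,x_6,u]$ with $R_i(\one,u)=1$, and an algorithm that assigns to
each Turing machine $\mathcal T$ two vectors $w^+,w^-$ in $\Z^6$, such that
the rational systems
\begin{equation}\label{eq:family}
\Sigma(w):\quad x_i(t+1)=(1+u(t))^{w_i}R_i(x(t),u(t)),\quad
y(t)=x_1(t)\,x_6(t)^{14},\quad x^\#=\one,
\end{equation}
have the following properties.
\begin{enumerate}
\item[(a)] The response $f$ of $\Sigma(w^+)$ is always polynomial, and
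$\dim\Sigma_f\le6$.
\item[(b)] This response has a polynomial realization if and only if
$\mathcal T$ halts.
\item[(c)] The response of $\Sigma(w^-)$ is polynomial if and only if
$\mathcal T$ does not halt. In that case it has dimension at most six.
\end{enumerate}
In characteristic zero the $R_i$ may be taken to have rational
coefficients.
\end{theorem}

Part (c) is used only for Corollary~\ref{cor:list}. The idea of the proof
is to let the orders of $x_1(t),\dots,x_6(t)$ along the hyperplane
$u(0)=-1$ record the successive configurations of a computation. Each $R_i$
has one term for each instruction that might be applied. The correct
instruction is selected because its term has the lowest order.

\subsection{A Queue Machine}

Fix a deterministic one-tape Turing machine $\mathcal U$ with an accepting
and a rejecting state. On input $(\mathcal T,+)$ or $(\mathcal T,-)$, it
simulates $\mathcal T$. If $\mathcal T$ halts, then $\mathcal U$ accepts in
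the first case and rejects in the second. We convert $\mathcal U$ into a
variant of a tag system \citep{post1943}.

\begin{lemma}\label{lem:queue}
There exist a finite alphabet $\mathcal S$, a partition of $\mathcal S^2$
into \emph{ordinary}, \emph{accepting}, and \emph{rejecting} pairs, and a
word $\pi(\sigma)$ of length at least two for each nonaccepting pair
$\sigma$, with the following property. Starting from a word $q_0$ of length
at least two, let $\sigma_t$ be the first two symbols of $q_t$. As long as
$\sigma_t$ is ordinary, write
\[
q_t=\sigma_tq_t',\qquad q_{t+1}:=q_t'\,\pi(\sigma_t).
\]
From any input of $\mathcal U$ one can compute $q_0$ so that this run stops
at an accepting pair if $\mathcal U$ accepts, and stops at a rejecting pair
if $\mathcal U$ rejects. If $\mathcal U$ runs forever, then the run is
infinite and $(\sigma_t)$ is not ultimately periodic.
\end{lemma}

\begin{proof}
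Write a configuration of $\mathcal U$ as a row of cells, one of which
carries the state. The next configuration is given by a local rule
$\delta$ on triples of adjacent cells, which sends three blanks to a blank.
Group the cells into blocks of two, let $\square$ be the blank block, and
put
\[
\rho(a_1a_2,\,a_3a_4):=\delta(a_1a_2a_3)\,\delta(a_2a_3a_4).
\]
Suppose that the blocks $e_1,\dots,e_n$ cover the head and the nonblank
cells of a configuration. Then the blocks
$\rho(\square,e_1),\rho(e_1,e_2),\dots,\rho(e_n,\square)$ do the same for
the next one.

Let $\mathcal S$ consist of the blocks and a marker $\#$. A pair is
accepting if it is $\#\#$ or if its second symbol contains the accepting
state. Any other pair is rejecting if its second symbol contains the
rejecting state, and is ordinary otherwise. For blocks $e,e'$, with
exponents denoting repetition, let
\[
\pi(\#e):=\#^2\rho(\square,e)^2,\qquad
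\pi(ee'):=\rho(e,e')^2,\qquad
\pi(e\#):=\rho(e,\square)^2.
\]
Encode the row $e_1,\dots,e_n$ by the word $\#e_1^2\cdots e_n^2$. From this
word the machine reads $\#e_1,e_1e_2,\dots,e_n\#$. If the row contains a
final state, the machine stops at the corresponding pair. Otherwise it is
left, after $n+1$ steps, with the encoding of the next row, which has $n+1$
blocks. So in an infinite run, the gaps between successive pairs beginning
with $\#$ tend to infinity.
\end{proof}

Let $\Pi$ be the set of nonaccepting pairs and $\Gamma\subseteq\Pi$ the set
of ordinary ones. We extend $\pi$ by concatenation to finite and infinite
sequences of pairs. Such sequences are also regarded as words over
$\mathcal S$.

Let $\mu:=100(|\mathcal S|+1)$, and identify the symbols with the digits
$100,200,\dots,\mu-100$. For a finite or infinite word $q=s_1s_2\cdots$ let
$[q]:=\sum s_i\mu^{-i}$. This number lies in $[0,1]$, and distinct infinite
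words have distinct values. For finite $q$ and for $\sigma$ in $\Pi$ define
\[
p(q):=([q],\mu^{-|q|}),\qquad
T_\sigma(v,\varepsilon):=\mu^2\bigl(v-[\sigma]+[\pi(\sigma)]\varepsilon,\
\mu^{-|\pi(\sigma)|}\varepsilon\bigr).
\]
If $\tau$ is any pair, then
\begin{equation}\label{eq:step}
T_\sigma\,p(\tau q')=p(q'\pi(\sigma))+\bigl(\mu^2([\tau]-[\sigma]),\,0\bigr).
\end{equation}
The number $\mu^2([\tau]-[\sigma])$ is an integer multiple of $100$, and is
zero only for $\sigma=\tau$. For $\omega=\tau_1\cdots\tau_n$ in $\Pi^*$ put
$T_\omega:=T_{\tau_n}\circ\cdots\circ T_{\tau_1}$. Induction on $n$ gives
\begin{equation}\label{eq:iterate}
T_\omega(v,\varepsilon)=\mu^{2n}\bigl(v-[\omega]+[\pi(\omega)]\varepsilon,\
\mu^{-|\pi(\omega)|}\varepsilon\bigr).
\end{equation}

\subsection{Quadratic Coordinates}

We next represent the maps $T_\sigma$ by nonnegative matrices. For $b$ in
$\R^4$ let
\[
Q_b(v,\varepsilon):=v^2+b_1v\varepsilon+b_2\varepsilon^2+b_3v+b_4\varepsilon.
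\]
The simplex $\{b:\ b_j\ge-3,\ \sum b_j\le12\}$ contains the cube
$[-3,3]^4$. Its vertices $b^1,\dots,b^5$ have all entries equal to $-3$,
except for at most one entry equal to $21$. Put
\[
\ell_i:=Q_{b^i}-2\quad(i=1,\dots,5),\qquad\ell_6:=1,
\]
and let $\ell$ be the column vector with these entries. For $i\le5$,
\begin{align}
-14\le\ell_i\le20&\quad\text{on }[0,1]^2,\label{eq:small}\\
\ell_i\ge v^2-42|v|-8>1000&\quad\text{if }|v|\ge99\text{ and }
0\le\varepsilon\le1.\label{eq:large}
\end{align}
Let $\kappa_\sigma$ be the column $(100,100,100,100,100,0)'$ if $\sigma$ is
rejecting, and zero if $\sigma$ is ordinary.

\begin{lemma}\label{lem:matrices}
There exist an integer $D\ge1$ and matrices $M_\sigma$ in $\N^{6\times6}$,
for $\sigma$ in $\Pi$, with last row $(0,\dots,0,D)$, such that
\[
M_\sigma\,\ell=D\,(\ell\circ T_\sigma-\kappa_\sigma)
\quad\text{identically on }\R^2.
\]
\end{lemma}

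\begin{proof}
Write $\lambda:=v-[\sigma]+[\pi(\sigma)]\varepsilon$ and
$\gamma:=\mu^{-|\pi(\sigma)|}\le\mu^{-2}$. For $b=b^i$,
\[
\mu^{-4}\,Q_b\circ T_\sigma=\lambda^2+
\bigl(b_1\gamma\lambda\varepsilon+b_2\gamma^2\varepsilon^2
+\mu^{-2}b_3\lambda+\mu^{-2}b_4\gamma\varepsilon\bigr).
\]
In $\lambda^2$ the coefficient of $v^2$ is $1$, the constant term is
nonnegative, and the other four coefficients lie in $[-2,2]$. The
expression in parentheses has no term in $v^2$, and its coefficients have
absolute value at most $63\mu^{-2}<1$. So the right side is $Q_{b'}+\beta$,
where $b'\in[-3,3]^4$ and $\beta\ge-1$ are rational. Let $p_1,\dots,p_5\ge0$
be the barycentric coordinates of $b'$ in the simplex. Then
\[
\ell_i\circ T_\sigma=\mu^4\sum_{j=1}^5p_j\ell_j+
\bigl(\mu^4(2+\beta)-2\bigr)\ell_6.
\]
The coefficient of $\ell_6$ exceeds $100$. Thus every entry of
$\ell\circ T_\sigma-\kappa_\sigma$ is a nonnegative rational combination of
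$\ell_1,\dots,\ell_6$. Let $D$ be a common denominator of all the
coefficients.
\end{proof}

Choose distinct elements $u_\sigma\ne-1$ of $k$, for $\sigma$ in $\Pi$. In
characteristic zero we take positive integers. Let $L_\sigma(u)$ be the
Lagrange interpolation polynomials for these nodes, so that
$\sum L_\sigma=1$. Define
\begin{equation}\label{eq:R}
R_i(x,u):=\sum_{\sigma\in\Pi}L_\sigma(u)\,x^{M_\sigma(i)},\qquad
c:=(1,0,0,0,0,14).
\end{equation}
Then $R_i(\one,u)=1$, $R_6=x_6^D$, and the output map in \eqref{eq:family}
is $h=x^c$.

Given a run $q_0,q_1,\dots$ as in Lemma~\ref{lem:queue}, put
\[
K:=\mu^{2|q_0|},\qquad W_t:=KD^t\,\ell(p(q_t)),\qquad w:=W_0\in\Z^6.
\]
The vectors $w^\pm$ of the theorem are those obtained from the inputs
$(\mathcal T,\pm)$. By \eqref{eq:step}, \eqref{eq:small}, \eqref{eq:large},
and Lemma~\ref{lem:matrices}, the following hold at each time $t$ of the
run.
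\begin{enumerate}
\item[(W1)] $cW_t\ge0$.
\item[(W2)] If $\sigma$ is in $\Pi$ and $\sigma\ne\sigma_t$, then the first
five entries of $M_\sigma W_t$ exceed $900KD^{t+1}$. For every $\sigma$ in
$\Pi$, the last entry is $KD^{t+1}$.
\item[(W3)] If $\sigma_t$ is ordinary, then $M_{\sigma_t}W_t=W_{t+1}$. The
first five entries of this vector are at most $20KD^{t+1}$.
\item[(W4)] If $\sigma_t$ is rejecting, then the first five entries of
$M_{\sigma_t}W_t$ are at most $-80KD^{t+1}$. Hence $cM_{\sigma_t}W_t<0$.
\end{enumerate}

\subsection{The Three Kinds of Run}

Theorem~\ref{thm:main} follows at once from Lemma~\ref{lem:queue} and the
next three lemmas. In them, $P$ is the transition map of $\Sigma(w)$.

\begin{lemma}\label{lem:accept}
If the run accepts or is infinite, then the response $f$ of $\Sigma(w)$ is
polynomial and $\dim\Sigma_f\le6$. If the run accepts, then $f$ has a
polynomial realization.
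\end{lemma}

\begin{proof}
Consider the monoid of row vectors
\[
H:=\{a\in\N^6:\ aW_t\ge0\text{ at every time $t$ of the run}\}.
\]
By (W1) it contains $c$. For $a$ in $H$ we have
\[
x^a\circ P=(1+u)^{aW_0}\prod_iR_i^{a_i},\qquad aW_0\ge0.
\]
This is a $k[u]$-linear combination of monomials $x^{a'}$. Each $a'$ is a
sum of rows of the matrices $M_\sigma$, in which exactly $a_i$ summands are
$i$-th rows. Therefore
\[
a'W_t\ \ge\ \sum_ia_i\min_{\sigma\in\Pi}(M_\sigma W_t)_i.
\]
If $\sigma_t$ is ordinary, the right side is $aW_{t+1}\ge0$, by (W2) and
(W3). If $\sigma_t$ is accepting, then (W2) applies to every $\sigma$ in
$\Pi$, and the right side is again nonnegative. So $a'$ is in $H$, and
Lemma~\ref{lem:invariant} applies to $B=k[H]$. If the run is finite, then
$H$ is defined by finitely many rational inequalities, and $B$ is finitely
generated by Gordan's lemma.
\end{proof}

\begin{lemma}\label{lem:infinite}
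If the run is infinite, then $f$ has no polynomial realization.
\end{lemma}

\begin{proof}
Identify each ordinary pair $\sigma$ with the input value $u_\sigma$. Under
this input, $P_i$ is a nonzero constant times $x^{M_\sigma(i)}$. So for
$\omega=\tau_1\cdots\tau_n$ in $\Gamma^*$,
\begin{equation}\label{eq:monomial}
h(P^{(n)}(x,\omega))=C_\omega\,x^{cM_\omega},\qquad
M_\omega:=M_{\tau_n}\cdots M_{\tau_1},\quad C_\omega\ne0.
\end{equation}
In particular $f(\omega)=C_\omega\ne0$. On input sequences avoiding $-1$,
which are Zariski dense in each $U^t$, we have
$f^\omega=C_\omega g^{cM_\omega}$. Any seven of the vectors $cM_\omega$
satisfy a nontrivial integer linear relation. Hence any seven of the
$f^\omega$ are multiplicatively dependent modulo constants. Thus hypotheses
(i) and (ii) of Lemma~\ref{lem:main} hold, and it suffices to show that
$d_f$ is not $\N$-rational.

The state after one input $u$ has coordinates $(1+u)^{w_i}$. By
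\eqref{eq:monomial} and Lemma~\ref{lem:matrices},
\begin{equation}\label{eq:df}
d_f(\omega)=cM_\omega w=KD^{n}\,(\ell_1+14)\bigl(T_\omega\,p(q_0)\bigr).
\end{equation}
Let $z_s:=\sigma_s\sigma_{s+1}\cdots$. These infinite words are pairwise
distinct, because $(\sigma_t)$ is not ultimately periodic. For every $n$ we
have
\[
q_t\,\pi(\sigma_t\cdots\sigma_{t+n-1})=\sigma_t\cdots\sigma_{t+n-1}\,q_{t+n},
\]
so $z_t$ solves the equation $z=q_t\,\pi(z)$. It is the only solution among
infinite sequences in $\Gamma$, because the first $n$ pairs of $z$
determine at least the first $n+1$ pairs of $q_t\pi(z)$. Consequently
\begin{equation}\label{eq:diagonal}
[q_t\,\pi(z_s)]=[z_s]\quad\text{iff}\quad s=t.
\end{equation}

Fix $s$ and let $\omega_n$ consist of the first $n$ pairs of $z_s$. Take
any $\alpha$ in $\Gamma^*$, consisting of $t$ pairs, and write
$T_\alpha p(q_0)=(v,\varepsilon)$. By \eqref{eq:iterate},
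\[
\mu^{-2n}\,T_{\omega_n}(v,\varepsilon)\longrightarrow
\bigl(v-[z_s]+[\pi(z_s)]\varepsilon,\ 0\bigr).
\]
Since $\ell_1$ is quadratic and has coefficient $1$ on $v^2$,
\eqref{eq:df} gives
\[
(D\mu^4)^{-n}\,d_f(\alpha\omega_n)\longrightarrow
\varphi_s(\alpha):=KD^{t}\bigl(v-[z_s]+[\pi(z_s)]\varepsilon\bigr)^2.
\]
For $\alpha=\sigma_0\cdots\sigma_{t-1}$ we have $(v,\varepsilon)=p(q_t)$,
and so $\varphi_s(\alpha)=KD^t([q_t\pi(z_s)]-[z_s])^2$. By
\eqref{eq:diagonal} this vanishes iff $t=s$. The functions
$\varphi_0,\varphi_1,\dots$ thus have pairwise distinct zero sets. By
Lemma~\ref{lem:zeros}, $d_f$ is not $\N$-rational.
\end{proof}

\begin{lemma}\label{lem:reject}
If the run rejects, then the response of $\Sigma(w)$ is not polynomial.
\end{lemma}

\begin{proof}
Let $\sigma_J$ be the rejecting pair, and put $W_{J+1}:=M_{\sigma_J}W_J$.
Start from $x(0)=\one$ with indeterminate inputs, and let $\nu$ denote the
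order of a rational function along $u(0)=-1$. We claim that
$\nu(x_i(t+1))=(W_t)_i$ for $0\le t\le J+1$. This is clear for $t=0$.

For $t\ge1$, the factors $1+u(t)$ and $L_\sigma(u(t))$ have order zero. So
the term of $R_i(x(t),u(t))$ indexed by $\sigma$ has order
$(M_\sigma W_{t-1})_i$. For $i\le5$, (W2)--(W4) show that
$\sigma=\sigma_{t-1}$ gives the unique term of least order, and the claim
follows. For $i=6$ it follows from $R_6=x_6^D$. Hence
$\nu(y(J+2))=cW_{J+1}<0$.
\end{proof}

\subsection{Consequences}

\begin{remark}
In characteristic zero, the problem remains undecidable if an algebraic
difference equation for $f$ is supplied together with $\Sigma(w^+)$. Indeed,
such an equation can be computed from $w^+$. The seven functions
$h\circ P^{(t)}$, $0\le t\le6$, of six state variables are algebraically
dependent over $\Q(u(0),\dots,u(5))$, and a relation can be found by
search.
\end{remark}

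Define the \emph{size} of a polynomial system as the maximum of its number
of state variables and the degrees of its equations.

\begin{corollary}\label{cor:size}
Let $k=\R$ or $\mathbb C$. There is no computable function
$\beta:\Z^6\to\N$ such that, whenever the response of $\Sigma(w)$ has a
polynomial realization, it has one of size at most $\beta(w)$.
\end{corollary}

\begin{proof}
Regard the coefficients and the initial state of a system of given size as
unknowns. By Lemma~\ref{lem:test}, it realizes the response of $\Sigma(w)$
iff these unknowns satisfy a computable finite set of polynomial equations
over $\Q$. Solvability in $k$ is decidable by Tarski's method. So $\beta$
would decide the halting problem, by Theorem~\ref{thm:main}(b).
\end{proof}

One might hope to enlarge the class of polynomial systems by admitting
divisions whose exactness is guaranteed by some checkable certificate. No
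such enlargement captures all finitely realizable maps.

\begin{corollary}\label{cor:list}
Let $k$ have characteristic zero. Suppose that an algorithm lists rational
systems defined over $\Q$, all with polynomial responses. Then some
$\Sigma(w)$ has a polynomial response of dimension at most six that is not
the response of any listed system.
\end{corollary}

\begin{proof}
Suppose otherwise. By Theorem~\ref{thm:main}(c), $\mathcal T$ fails to halt
iff $\Sigma(w^-)$ has the same response as some listed system. By
Lemma~\ref{lem:test}, the machines that do not halt would then be
recursively enumerable.
\end{proof}

\section{Polynomial Canonical Systems}\label{sec:canonical}

We turn to the first condition in \eqref{eq:chain}. In this section the
response is given by a polynomial system.

\begin{theorem}\label{thm:canonical}
Let $k$ have characteristic zero. No algorithm decides, for a polynomial
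system with rational coefficients and response $f$, whether $\Sigma_f$ is
polynomial. This holds already for systems on $k^5$ with six inputs and one
output, in which every state is reachable in one step.
\end{theorem}

The proof uses the following theorem of \citet{hooper1966}. \emph{It is
undecidable whether a given deterministic Turing machine has an immortal
configuration}, that is, a state and a tape from which it never halts. The
tape is allowed to have infinitely many nonblank cells.

\subsection{Observation Algebras and Chains of Cones}

Let $E_1,\dots,E_n$ be finite nonempty sets of rows in $\N^n$, and let
$c_1,\dots,c_p$ be rows in $\N^n$. Define $\Phi:\R^n\to\R^n$ and a
decreasing chain of sets by
\begin{equation}\label{eq:cones}
\Phi(W)_i:=\min_{a\in E_i}aW,\qquad
S_N:=\{W:\ c_l\,\Phi^t(W)\ge0\text{ for all }l\text{ and }0\le t\le N\}.
\end{equation}
Let $\mathcal M$ be the set of matrices $M$ with $M(i)$ in $E_i$ for each
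$i$. Choose distinct rational nodes indexed by $\mathcal M$, with Lagrange
polynomials $L_M$. Consider the system with state $(x,z)$ in
$k^n\times k$, inputs $u_0,\dots,u_{n+1}$, initial state $(\one,0)$, and
equations
\begin{equation}\label{eq:second}
\begin{aligned}
x_i(t+1)&=(1+u_i(t))\sum_{M\in\mathcal M}L_M(u_0(t))\,x(t)^{M(i)},
\qquad i=1,\dots,n,\\
z(t+1)&=u_{n+1}(t)+\sum_{l=1}^pu_0(t)^l\,x(t)^{c_l},\qquad y(t)=z(t).
\end{aligned}
\end{equation}
The initial state is an equilibrium, and every state is reachable from it
in one step.

\begin{lemma}\label{lem:cones}
The observation algebra of \eqref{eq:second} is finitely generated if and
only if the chain $(S_N)$ is eventually constant.
\end{lemma}

\begin{proof}
Let $P$ be the transition map for $x$. Let $\A_N\subseteq k[x]$ be
generated by the polynomials $x^{c_l}\circ P^{(t)}(\cdot,\omega)$, for all
$l$, all $t\le N$, and all $\omega$ in $U^t$. Put $\A:=\bigcup\A_N$. By
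reachability, the observation algebra may be computed inside $k[x,z]$.
Varying the last value of $u_0$ separates the terms of the sum over $l$, so
the observation algebra is $\A[z]$. It is finitely generated iff $\A$ is.

The matrices in $\mathcal M$ are nonnegative. For each $W$ we have
$\Phi(W)\le MW$ for all $M$ in $\mathcal M$, with equality for some $M$.
Hence $c_l\Phi^t(W)$ is the minimum of the numbers $c_lM_t\cdots M_1W$. So
$S_N$ is the cone dual to the finite set
\[
H_N:=\{c_lM_t\cdots M_1:\ 1\le l\le p,\ 0\le t\le N,\ M_j\in\mathcal M\}.
\]
Let $K_N$ be the cone generated by $H_N$. It is the dual of $S_N$. We claim
that
\begin{equation}\label{eq:sandwich}
k[H_N]\ \subseteq\ \A_N\ \subseteq\ k[K_N\cap\Z^n].
\end{equation}
For the first inclusion, let $u_0$ take the nodes as values and set the
other inputs to zero. For the second, take $W$ in $S_N$, and let $\nu_W(b)$
be the least weight $aW$ of a monomial $x^a$ of $b$, with
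$\nu_W(0)=\infty$. By induction on $t$,
$\nu_W(x_i\circ P^{(t)}(\cdot,\omega))\ge\Phi^t(W)_i$. So every monomial of
every generator of $\A_N$ has nonnegative weight, which proves
\eqref{eq:sandwich}.

[``only if''] If $\A$ is finitely generated, then $\A=\A_N$ for some $N$.
By \eqref{eq:sandwich}, $H_t\subseteq K_N$ for all $t$. Thus $S_t=S_N$ for
$t\ge N$.

[``if''] If $K_t=K_N$ for all $t\ge N$, then $\A$ lies between $k[H_N]$ and
$k[K_N\cap\Z^n]$. The second algebra is a finite module over the first,
which is Noetherian. So $\A$ is a finite module over $k[H_N]$, and hence a
finitely generated algebra.
\end{proof}

\subsection{Reduction from the Immortality Problem}

Piecewise affine maps are understood to be continuous, with finitely many
pieces and rational data. The next lemma is the usual planar encoding of a
Turing machine; compare \citet{koiran1994} and \citet{blondel2001}.

\begin{lemma}\label{lem:plane}
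From a Turing machine one can compute bounded piecewise affine maps
$F:\R^2\to\R^2$ and $\chi:\R^2\to[-1,1]$ such that:
\begin{enumerate}
\item[(a)] if there is an immortal configuration, then $\chi=-1$ along some
forward orbit of $F$;
\item[(b)] otherwise there is an $N$ such that every $v$ in $\R^2$ has
$\chi(F^t(v))=1$ for some $t\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the states by integers $q$ and the tape symbols by $1,\dots,s$.
Regard the tape as two infinite stacks. A step reads $q$ and the two top
symbols $b,a$. Unless the machine halts, it passes to a state $q'$ and
replaces $b$ and $a$ by words $\lambda$ and $\rho$, possibly empty.

Put $\iota_a(\zeta):=(\zeta+2a-1)/(2s+1)$, and extend $\iota$ to words by
composition. The intervals $\iota_a[0,1]$ are disjoint and lie in
$I:=[1/(2s+1),\,2s/(2s+1)]$. For each nonhalting triple $(q,b,a)$, take the
\emph{outer} rectangle $(2q+\iota_b[0,1])\times\iota_a[0,1]$. Its interior
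contains the \emph{inner} rectangle $(2q+\iota_bI)\times\iota_aI$. The
outer rectangles are disjoint. Define $F$ on them by
\[
F\bigl(2q+\iota_b(\zeta),\ \iota_a(\zeta')\bigr):=
\bigl(2q'+\iota_\lambda(\zeta),\ \iota_\rho(\zeta')\bigr).
\]
Let $\chi=-1$ on the inner rectangles and $\chi=1$ off the outer ones.
Extend both maps by linear interpolation on a rational triangulation, with
$F=0$ outside a large square.

Encode a stack $a_1a_2\cdots$ by the point
$\bigcap_j\iota_{a_1\cdots a_j}[0,1]$. An immortal configuration then gives
an orbit that stays in the inner rectangles. This proves (a).

For (b), compactness of the space of configurations gives an $N$ such that
no configuration permits more than $N$ steps. Call the \emph{address} of
$\zeta$ in $[0,1]$ the longest word $a_1a_2\cdots$, finite or infinite,
with $\zeta$ in every $\iota_{a_1\cdots a_j}[0,1]$. On the outer
rectangles, $F$ acts on the two addresses as the machine acts on the two
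stacks. Suppose that $v,F(v),\dots,F^N(v)$ all lie in outer rectangles.
Extending the addresses of $v$ to infinite stacks, we obtain a
configuration that permits $N+1$ steps, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
Take $F$ and $\chi$ from Lemma~\ref{lem:plane}. We construct data
\eqref{eq:cones}, with $n=4$, such that $(S_N)$ is eventually constant iff
there is no immortal configuration. The theorem then follows from
Lemma~\ref{lem:cones} and Hooper's theorem.

\emph{Step 1: convexification.}
Identify the plane with $V:=\{v\in\R^3: v_1+v_2+v_3=0\}$ through the first
two coordinates. Then $F$ has components $F_1,F_2,F_3$, and gradients are
taken in $V$. Choose lines $\lambda_j=0$ such that $F$ and $\chi$ are
affine on each cell of their arrangement, and put
$\phi_0:=C\sum_j|\lambda_j|$. Across an edge of the arrangement, the
gradients of $\chi$ and $F_i$ jump by fixed multiples of the normal, while
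the jump for $\phi_0$ is proportional to $C$. So for a large computable
$C$, the functions $\phi_0$, $\phi_0+\chi$, and $\phi_0-F_i$ are convex.

Choose a rational $\eta>0$ so that these functions, multiplied by $\eta$,
have gradients with all entries in $[-\frac13,\frac13]$. Put
$\phi:=\eta\phi_0\ge0$. Let $b$ be an upper bound for $\phi$ on the range
of $F$, and choose an integer $d\ge2$ with $(d-1)\eta\ge b+1$. Since
$d\eta\ge1$, the function $\phi-F_i/d$ is a convex combination of
$\eta\phi_0$ and $\eta(\phi_0-F_i)$. Hence each of
\begin{equation}\label{eq:convex}
\phi+\eta\chi,\qquad\phi-F_i/d\quad(i=1,2,3)
\end{equation}
is a maximum of finitely many rational affine functions
$\langle s,v\rangle+s_0$, with $s$ in $V$ and $|s_j|\le\frac13$ for
$j=1,2,3$. Choose an integer $\kappa\ge0$ that is at least $2s_0$ for all
of them.

\emph{Step 2: the data.}
On $\R\times V$ consider the dynamics and the constraint
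\begin{equation}\label{eq:skew}
(r,v)\mapsto\bigl(d(r-\phi(v)),\,F(v)\bigr),\qquad
r\ge\phi(v)+\eta\chi(v).
\end{equation}
Identify $\R\times V$ with the hyperplane $W_4=1$ of $\R^4$ by
$W_i:=r+v_i-\kappa$, $i=1,2,3$. On this hyperplane,
\begin{equation}\label{eq:form}
r-\langle s,v\rangle-s_0=
\sum_{j=1}^3\bigl(\tfrac13-s_j\bigr)W_j+(\kappa-s_0)W_4.
\end{equation}
The constraint in \eqref{eq:skew} thus becomes a finite set of inequalities
$c_lW\ge0$, with $c_l\ge0$ rational. We add the inequality $W_4\ge0$ to
this set.

For $i\le3$, the next value of $W_i$ is
$d\,[\,r-(\phi-F_i/d)(v)\,]-\kappa W_4$. By \eqref{eq:convex} and
\eqref{eq:form}, this is a minimum of rational linear forms in $W$. Their
coefficients are nonnegative, since $d(\kappa-s_0)-\kappa\ge0$. Let $E_i$
be the set of these forms, and let $E_4$ consist of the form $W_4$.
Multiplying all these forms and all the $c_l$ by a common denominator gives
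integer data, and does not change the sets $S_N$. A point of the hyperplane
$W_4=1$ is in $S_N$ iff its trajectory $(r_t,v_t)$ under \eqref{eq:skew}
obeys the constraint for $t\le N$.

\emph{Step 3: no immortal configuration.}
Take $N$ from Lemma~\ref{lem:plane}(b), and a trajectory that obeys the
constraint up to time $N$. For some $t\le N$ we have $\chi(v_t)=1$, and so
$r_t-\phi(v_t)\ge\eta$. This inequality persists, because it implies
\[
r_{t+1}-\phi(v_{t+1})\ge d\eta-b\ge\eta.
\]
So the constraint holds forever. Thus for $N'\ge N$, the cones $S_N$ and
$S_{N'}$ agree in the region $W_4>0$. Each is closed and convex, lies in
$W_4\ge0$, and contains $(0,0,0,1)'$. So each is the closure of its part in
that region, and $S_{N'}=S_N$.

\emph{Step 4: an immortal configuration.}
Take an orbit $(v_t)$ with $\chi(v_t)=-1$ for all $t$, and put
\[
r_t:=\sum_{j\ge0}d^{-j}\phi(v_{t+j}).
\]
This sequence is bounded, $r_t\ge\phi(v_t)$, and
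$r_{t+1}=d(r_t-\phi(v_t))$. For any $N$, the sequence
$(r_t-\eta d^{\,t-N},\,v_t)$ is therefore also a trajectory of
\eqref{eq:skew}. It obeys the constraint for $t\le N$ and violates it for
large $t$. So the chain $(S_N)$ is not eventually constant.
\end{proof}

\section{Other Topics}\label{sec:other}

\subsection{Nonaffine State Spaces}

The responses in Corollary~\ref{cor:example} and Lemma~\ref{lem:infinite}
cannot be realized on any quasi-projective variety $X$ either, with $P$ and
$h$ morphisms of $k$-varieties. Indeed, by \citet{jouanolou1973} there is
an affine variety $J$ and a map $J\to X$ that is a torsor under a vector
bundle. Such a torsor becomes trivial when pulled back to any affine
scheme. Hence the composite $J\times U\to X\times U\to X$ lifts to $J$, and
so does the $k$-point $x^\#$. This gives a polynomial system with the same
response. Its initial state may fail to be an equilibrium, but
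Lemma~\ref{lem:main} allows for that.

\subsection{Suggestions for Further Research}

If $\dim\Sigma_f\le1$, then $\Sigma_f$ is polynomial. Indeed, $\A_f$ embeds
in a polynomial ring \citep[Section 5.2]{sontag2026}. Restriction to a
suitable line embeds it in $k[T]$, all of whose subalgebras are finitely
generated. So the least dimension of a response without a polynomial
realization is two or three. We do not know which. We also do not know the
least dimension in which polynomial realizability is undecidable, or
whether Theorem~\ref{thm:canonical} holds with a single input.

There is a fourth and stronger finiteness condition, namely that the linear
span of the observables be finite dimensional. It characterizes
realizability by a state-affine system \citep[Section 5.4]{sontag2026}. Our
methods do not settle whether this condition is decidable for a given
polynomial system.

\section{Addendum: Connections to Related Work}\label{sec:addendum}

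\subsection{Polynomial and rational recursions}

The closest earlier separation that we know concerns sequences without
inputs. \citet{cadilhac2020} proved that the Catalan numbers, which obey a
rational recursion, are not generated by any system of polynomial
recursions. Their argument uses reduction modulo primes. It does not yield
a response map in the present sense, since a system without inputs that
starts at an equilibrium has constant output.

Other problems about polynomial iteration have recently been shown to be
undecidable; see \citet{bell2026} on return sets, and the preprint
\citet{positivity2026}. Those problems concern the orbits of a given map.
Theorem~\ref{thm:main}(b) concerns the existence of a map, of unrestricted
dimension and degree, with a given behavior.

\subsection{Positive realizations and polyhedral invariants}

The link between nonnegative realizations and invariant polyhedral cones is
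classical \citep{heller1965,benvenuti2004}. So is the use of an irrational
rotation to produce a nonnegative recurrent sequence that is not
$\N$-rational \citep[Chapter 8]{berstel2011}. Lemma~\ref{lem:zeros} is a
form of the face-counting argument of that literature. The new step is
Lemma~\ref{lem:main}, which extracts such a cone from an arbitrary
polynomial realization, over a field that need not be ordered.

\citet{fijalkow2019} proved that the existence of separating semilinear
invariants is undecidable, by encoding the infinite Post correspondence
problem with triangular matrices. Our maps $T_\sigma$ use the same
positional encoding. \citet{monniaux2017,monniaux2026} proved
undecidability for convex polyhedral invariants of guarded transition
systems. The idea of placing a computation on a parabola, so that a
polyhedral invariant exists only when the computation is finite, appears in
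the first of those papers. In Section~\ref{sec:existence} no guards are
available, and the quadratic coordinates also serve to select the correct
instruction.

\subsection{Piecewise affine dynamics}

The map $\Phi$ in \eqref{eq:cones} has the form of a Bellman operator.
Decision problems for the iteration of such operators are studied by
\citet{balaji2019} and \citet{varonka2025}. The first of these papers uses
a common offset to make a computation monotone, as we do with the
coordinate $r$ in \eqref{eq:skew}. The use of Hooper's theorem for
questions about all trajectories of a system follows \citet{blondel2001}.

\end{document}
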